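# A sharp a priori bound for Newton's method for real eigenvalue problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim (Numer. Math. 142:941–971, 2019) computes eigenpairs of a real symmetric matrix $A$ by applying Newton's method to an unconstrained functional with a parameter $\gamma$. The eigenvalue estimate is read from the reciprocal norm of the iterate. We ask how far this estimate can climb. For every $A$, every $\gamma\ne0$ and every nonzero starting vector, we prove that

$$\|x_k\|^{-2}<9\left(\|x_0\|^{-2}+\|x_1\|^{-2}\right)$$

as long as the Newton systems are nonsingular. The constant 9 is best possible. It may be replaced by $49/9$ when $M=I+A/\gamma$ is positive semidefinite. The inequality follows from a theorem on inverse iteration: no sequence of shifts $0\le\sigma_k\le\|My_k\|$, where $y_k$ is the normalized iterate, can triple a nonzero $\|My_0\|$. Both results extend to unbounded self-adjoint operators. Sharpness comes from a global convergence theorem for $\gamma<0$ with $-\gamma$ in the lower three quarters of the first spectral gap.

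**Mathematics Subject Classification** 49M15 · 65F15

## 1 Introduction

A fast eigenvalue iteration is more useful if one can tell which part of the spectrum it will visit. For the Rayleigh quotient iteration, the theory of Parlett and Kahan rests on the monotonicity of the residual [10]. Beattie and Fox [3] gave criteria that localize this iteration with the help of spectral information, and Pantazis and Szyld [9] studied its regions of convergence. Its relation to Newton's method is described in [12].

Kim [6, 7] studied a different iteration, namely Newton's method for

$$F(x)=\tfrac12\langle x,Ax\rangle+\tfrac\gamma2\|x\|^2-\gamma\|x\|. \tag{1}$$

Unconstrained principles of this kind go back to Auchmuty [2]; see also [8]. The nonzero critical points of $F$ are eigenvectors, and an iterate $x_k$ carries the eigenvalue estimate $\ell_k=\gamma(1/\|x_k\|-1)$.

Two observations in [7] motivate our work. First, inequality (5) of that paper keeps the iterates away from the origin, where $F$ is not differentiable:

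$$\|x_{k+1}\|\ge \frac{1}{\|My_k\|}\ge\frac1{\|M\|},\qquad M=I+\frac A\gamma,\quad y_k=\frac{x_k}{\|x_k\|}.$$

The uniform bound here deteriorates under mesh refinement and says nothing for differential operators. Second, the experiments in [7, Sect. 3.1] record the largest eigenvalue found in many random trials, and show a preference for small eigenvalues. Both observations lead to the same question. *Can the eigenvalue estimates climb arbitrarily far above their first values?*

A single step cannot climb much, but small gains might accumulate over many steps in a large spectrum. We show that they do not. Whenever the iterates are defined,

$$\frac1{\|x_k\|}<3\,\|My_1\|\le 3\left(\frac1{\|x_0\|^2}+\frac1{\|x_1\|^2}\right)^{1/2},\qquad k\ge1,$$

and the factor 3 cannot be lowered. No assumption is made on the dimension, the gaps, the condition number or the convergence of the sequence. We know of no earlier bound of this kind for the iteration.

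The proof uses only the fact that the shifts lie between $0$ and $\|My_k\|$, so it covers every shift strategy with this property. Following the spectral measure of the iterate is a classical device, used by Akaike [1] and Forsythe [5] for gradient methods. Our main new ingredient is a class of measures that is preserved when such an iteration is run backwards.

Section 2 proves the bound and its sharpness. Section 3 applies it in the positive definite case, where it limits the eigenvalues that a random start can reach. Section 4 states what remains open.

## 2 Analysis of Newton's method

Let $A$ be a real symmetric $N\times N$ matrix, let $\gamma\neq0$, and set $M=I+A/\gamma$. Newton's method for (1) is

$$\left[M-\sigma_k\left(I-y_ky_k^T\right)\right]x_{k+1}=y_k,\qquad \sigma_k=\frac1{\|x_k\|},\quad y_k=\sigma_kx_k. \tag{2}$$

A *Newton sequence* is a finite or infinite sequence that satisfies (2), with $x_0\ne0$ and a nonsingular matrix at every step taken. We write $R_k=\|My_k\|$. Note that $\gamma\sigma_k=\gamma+\ell_k$.

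### 2.1 Newton's method as an inverse iteration

The following lemma is essentially contained in [7, Sect. 2.1].

**Lemma 1** *Every Newton sequence satisfies*

$$\sigma_{k+1}=\langle My_k,y_{k+1}\rangle\le\min(R_k,R_{k+1}),\qquad R_{k+1}^2\le\sigma_k^2+\sigma_{k+1}^2. \tag{3}$$

*At each step, one of the following holds.*

1. *$\sigma_k$ is not an eigenvalue of $M$, and $y_{k+1}$ is a multiple of $(M-\sigma_kI)^{-1}y_k$.*
2. *$My_{k+1}=\sigma_ky_{k+1}$, and all iterates after $x_{k+1}$ equal $y_{k+1}/\sigma_k$.*

*Proof* Equation (2) says that $Mx_{k+1}=y_k+\sigma_k(I-y_ky_k^T)x_{k+1}$. The two terms on the right are orthogonal, which gives (3).

It also says that $(M-\sigma_kI)x_{k+1}=\tau y_k$ for some scalar $\tau$. If $\tau\ne0$, an eigenvector for $\sigma_k$ would be orthogonal to $y_k$ and would lie in the kernel of the matrix in (2). Hence the first alternative holds. If $\tau=0$, then $y_{k+1}$ is an eigenvector and $y_{k+1}/\sigma_k$ solves all later systems. □

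### 2.2 Inverse iteration with variable shifts

All measures in this subsection are nonnegative and finitely supported, and $u_+=\max(u,0)$.

#### 2.2.1 An invariant class of measures

For $\zeta>0$, define

$$g_\zeta(z)=\left(\tfrac92\zeta-z\right)_+(\zeta-z).$$

Let $\mathcal L$ be the class of measures $\pi$ on $\mathbb R$ with $\int g_\zeta\,d\pi\ge0$ for all $\zeta>0$. This class is invariant under dilations of $z$. In the application, $z$ is the distance below a level that the iteration is assumed to reach.

**Lemma 2**

*(a) If $\pi\in\mathcal L$ and $w\ge0$ is nonincreasing, then $w\pi\in\mathcal L$.*

*(b) If $\int(\eta-z)\,d\pi\ge0$, then $\int g_\zeta\,d\pi\ge0$ for all positive $\zeta\ge\eta$. In particular, $\int z\,d\pi\le0$ implies $\pi\in\mathcal L$.*

*(c) If $\pi\in\mathcal L$, $\eta>0$ and $\int(\eta-z)^3\,d\pi\ge0$, then $(\eta-z)^2\pi\in\mathcal L$.*

*Proof* Parts (a) and (b) follow from $wg_\zeta\ge w(\zeta)g_\zeta$ and $g_\zeta\ge\frac72\zeta(\zeta-z)$, respectively.

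For (c), we dilate so that $\eta=12$, and put $u=12-z$. We must show that $\int u^2g_\zeta\,d\pi\ge0$. For $\zeta\ge12$ this follows from (b). For $\zeta\le48/11$ we have $\frac92\zeta\le24-\zeta$. Since $u^2-(12-\zeta)^2=(\zeta-z)(24-\zeta-z)$, it follows that

$$u^2g_\zeta\ge(12-\zeta)^2g_\zeta, \tag{4}$$

which settles this range.

Now let $48/11<\zeta<12$. We delete the part of $\pi$ in $z>\frac92\zeta$. This preserves both hypotheses, by (a) and because $\frac92\zeta>12$, and it does not change $\int u^2g_\zeta\,d\pi$. On the remaining support,

$$g_\zeta=u^2+\xi u-c,\qquad \xi=\tfrac{11}2\zeta-24>0,\qquad c=\left(\tfrac92\zeta-12\right)(12-\zeta).$$

The function $c$ is concave in $\zeta$. Its maximum and its tangent at $\zeta=48/11$ give

$$c\le\min(98,\;c_0+5\xi),\qquad c_0=(84/11)^2<63.$$

Put $m_j=\int u^j\,d\pi$, so that $m_3\ge0$. We claim that

$$m_4\ge c_0m_2,\qquad m_4+7m_3\ge98\,m_2. \tag{5}$$

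The first inequality follows from (4) with $\zeta=48/11$, because $g_{48/11}\le u^2-c_0$. The second follows from the pointwise inequality

$$u^2(u^2+7u-98)=(12-z)^2(5-z)(26-z)\ \ge\ 35\,g_8(z)+400\,g_2(z). \tag{6}$$

For $z\ge36$ the right side of (6) vanishes and the left side is positive. For $z\le 36$ the difference of the two sides is

$$\begin{cases}(z-22)^2(z-9)(z-2)+3(22-z)(z-2)+60, & 9\le z\le36,\\ (z-2)^2(9-z)(42-z)+3(22-z)(z-2)+60, & z\le9.\end{cases}$$

All terms are nonnegative for $2\le z\le22$. For $z=22+v$ or $z=2-v$ with $v\ge0$, the difference is at least $257v^2-60v+60>0$. This proves (6).

If $\xi\ge7$, then (5) gives $m_4+\xi m_3\ge98m_2$. If $\xi<7$, a convex combination of the two inequalities in (5) gives $m_4+\xi m_3\ge(c_0+5\xi)m_2$. In both cases $\int u^2g_\zeta\,d\pi=m_4+\xi m_3-cm_2\ge0$. □

The next lemma shows that a measure in $\mathcal L$ loses mass only slowly under repeated backward steps.

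**Lemma 3** *Let $\pi\in\mathcal L$ be nonzero and supported in $z<2$, and let $\eta_1,\eta_2,\ldots\in[\frac32,3]$. Set*

$$Y_j=\int(2-z)\prod_{i\le j}\left(1-\frac z{\eta_i}\right)_+^2d\pi,\qquad T_j=\sum_{i\le j}\frac2{\eta_i}.$$

*Then, for $j\ge1$,*

$$Y_j\ge\left(1-\frac4{9\eta_j}\right)^2Y_{j-1}>0,\qquad T_j^{4/7}Y_j\ge T_{j-1}^{4/7}Y_{j-1}.$$

*Proof* Clearly $Y_0>0$. Suppose that $Y_{j-1}>0$. Put $h=\prod_{i<j}(1-z/\eta_i)_+^2$, and let $\bar z$ be the mean of $z$ with respect to $(2-z)h\pi$. Jensen's inequality gives

$$Y_j\ge(1-\bar z/\eta_j)_+^2\,Y_{j-1}. \tag{7}$$

Since $h\pi\in\mathcal L$, testing with $g_{4/9}$ yields $\bar z\le4/9$. This proves the first assertion.

For the second we may assume that $T=T_{j-1}>0$. Consider $W=(3-z)_+^2h$, and let $z^*=\min_{i<j}\eta_i$. Then $W$ is a nonnegative combination of powers $(z^*-z)_+^p$ with $p\ge2$. Hence it is a nonnegative mixture of the functions $W_D=(D-z)_+^2$, $D\in\mathbb R$, as in Williamson's representation [13]. Now

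$$\tfrac47W_D+zW_D'=\tfrac{18}7(D-z)_+\left(\tfrac29D-z\right).$$

This equals $\frac{18}7g_{2D/9}$ if $D>0$, and is nonnegative if $D\le0$. Therefore $\int(\frac47W+zW')\,d\pi\ge0$.

For $z<\eta_i\le3$ we have $z(3-z)/(\eta_i-z)\ge3z/\eta_i$. Thus, for $z<z^*$,

$$\tfrac47W+zW'=(3-z)h\left[\tfrac47(3-z)-2z-\sum_{i<j}\frac{2z(3-z)}{\eta_i-z}\right]\le\tfrac37(3-z)h\,\bigl[4-(7T+6)z\bigr].$$

The mean of $z$ with respect to $(3-z)h\pi$ is therefore at most $4/(7T+6)$. Multiplying this measure by the decreasing weight $(2-z)/(3-z)$ cannot increase its mean, so $\bar z\le4/(7T+6)$.

Put $c=1/\eta_j\le2/3$ and $v=c/(T+c)$. By convexity, $\operatorname{artanh}(\frac27v)\le\frac27\operatorname{artanh}v$. Together with (7), this gives

$$\left(\frac{T_{j-1}}{T_j}\right)^{2/7}=\left(\frac{1-v}{1+v}\right)^{2/7}\le\frac{7-2v}{7+2v}=1-\frac{4c}{7T+9c}\le1-\frac{4c}{7T+6}\le\left(\frac{Y_j}{Y_{j-1}}\right)^{1/2}.$$

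□

#### 2.2.2 The factor three

In the next theorem the shifts are not tied to Newton's method.

**Theorem 1** *Let $M$ be real symmetric and let $r>0$. Let $y_0,y_1,\ldots$ be unit vectors such that $y_{k+1}$ is a multiple of $(M-\sigma_kI)^{-1}y_k$, where $\sigma_k$ is not an eigenvalue of $M$. Suppose that*

$$\|My_0\|\le r,\qquad 0\le\sigma_k\le\max(r,\|My_k\|)\quad\text{for all }k.$$

*Then $\|My_k\|<3r$ for all $k$. If $M$ is positive semidefinite, then $\|My_k\|<\frac73r$ for all $k$.*

The number 3 appears because the shift 1 is equidistant from $-1$ and $3$. The proof shows that the freedom to raise the shift later gains nothing more.

*Proof* We scale so that $r=1$, and write $R_k=\|My_k\|$. We shall use the inequality

$$(t+1)(t-s)\ge\frac{s+1}{2s}(t^2-s^2),\qquad s\ge1, \tag{8}$$

whose two sides differ by $(s-1)(t-s)^2/(2s)$.

Suppose that $K$ is the first index with $R_K\ge3$. We redefine $\sigma_K=3$. For $k<K$ we have $\eta_k:=3-\sigma_k\in(0,3]$. Let $\mu$ be the spectral measure of $y_0$, which places at each eigenvalue $t$ the squared length of the corresponding component. The spectral measure of $y_k$ is a multiple of $p_k\mu$, where

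$$p_k(t)=\prod_{j<k}\frac{\eta_j^2}{(t-\sigma_j)^2}.$$

The hypotheses give

$$\int(t^2-1)\,d\mu\le0,\qquad \int(t^2-\sigma_k^2)\,p_k\,d\mu\ge0\quad\text{if }k\le K\text{ and }\sigma_k>1. \tag{9}$$

*Step 1: the spectrum below 1 is replaced by one point.* Let $\nu$, $\omega_1$ and $\omega_2$ be the restrictions of $\mu$ to $(1,\infty)$, $[-1,1]$ and $(-\infty,-1)$. Since the shifts are nonnegative,

$$p_k(t)\ge p_k(-|t|)\ge p_k(-1)\quad(|t|\le1),\qquad p_k(t)\le p_k(-1)\quad(t<-1). \tag{10}$$

If $\nu=0$, then (10) gives $\int(t^2-1)p_K\,d\mu\le p_K(-1)\int(t^2-1)\,d\mu\le0$, contrary to $R_K\ge3$. Hence

$$Q:=\int(t^2-1)\,d\nu>0.$$

Set $d_1=\int(1-t^2)\,d\omega_1$ and $d_2=\int(t^2-1)\,d\omega_2$. By (9), $d_1-d_2\ge Q$. For $s\ge1$, (10) yields

$$\int(s^2-t^2)p_k\,d\omega_2\ge-d_2\,p_k(-1)\ge-\frac{d_2}{d_1}\int(s^2-t^2)p_k\,d\omega_1.$$

Let $a\in[0,1)$ be such that $a^2$ is the mean of $t^2$ with respect to $\omega_1$. The function $v\mapsto(s^2-v)p_k(-\sqrt v)$ is convex on $(0,1]$, being a product of nonnegative nonincreasing convex functions. (If some shift is zero, then $\mu$ has no mass at $0$, and $a>0$.) Jensen's inequality and (10) now give

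$$\int(s^2-t^2)p_k\,d(\omega_1+\omega_2)\ge(s^2-a^2)\beta_k,\qquad \beta_k:=\left(1-\frac{d_2}{d_1}\right)\omega_1(\mathbb R)\,p_k(-a)>0.$$

Put $d=1-a^2\in(0,1]$. We have shown that

$$Q\le d\beta_0,\qquad (\sigma_k^2-a^2)\beta_k\le\int(t^2-\sigma_k^2)p_k\,d\nu\quad\text{if }\sigma_k>1. \tag{11}$$

Moreover, $\beta_k/\beta_{k+1}=(a+\sigma_k)^2/\eta_k^2$.

*Step 2: the remaining measures belong to $\mathcal L$.* Put $\pi_k=(t+1)p_k\nu$, and regard it as a measure in the variable $z=3-t$. It is supported in $z<2$, and $\pi_k=(1-z/\eta_k)^2\pi_{k+1}$. By (8) and (11),

$$\int(t-\sigma_k)\,d\pi_k\ge0\quad\text{if }\sigma_k>1. \tag{12}$$

Thus $\pi_K\in\mathcal L$ by Lemma 2(b). Suppose that $\pi_{k+1}\in\mathcal L$. If $\sigma_k>1$, then $\pi_k\in\mathcal L$ by (12) and Lemma 2(c). If $\sigma_k\le1$, then $\eta_k\ge2$ and $\pi_k\in\mathcal L$ by Lemma 2(a). Hence $\pi_k\in\mathcal L$ for all $k\le K$.

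*Step 3: the iteration up to the level $3/2$.* Let $n$ be the first index with $\sigma_n>3/2$, so that $1\le n\le K$. For $k\le n$, define

$$Y_k=\int(t-1)\prod_{j=k}^{n-1}\frac{(t-\sigma_j)_+^2}{\eta_j^2}\,d\pi_n,\qquad T_k=\sum_{j=k}^{n-1}\frac2{\eta_j},\qquad V_k=\frac{26}{25}\,\frac{Y_k}{\beta_k}.$$

Dropping the positive parts shows that $Y_0\le Q$. Hence

$$V_0\le\tfrac{26}{25}\,d. \tag{13}$$

Lemma 3, with the factors taken in reverse order, gives for $k<n$

$$Y_k\ge\left(1-\frac4{9\eta_k}\right)^2Y_{k+1}\ge\left(\frac{19}{27}\right)^2Y_{k+1},\qquad T_k^{4/7}Y_k\ge T_{k+1}^{4/7}Y_{k+1}. \tag{14}$$

We claim that

$$V_k\ge\sigma_k^2-a^2\quad\text{if }k\le n\text{ and }\sigma_k>1. \tag{15}$$

Indeed, by (11),

$$(\sigma_k^2-a^2)\beta_k\le\int_{t>\sigma_k}(t-1)\prod_{j=k}^{n-1}\frac{(t-\sigma_j)^2}{\eta_j^2}\,d\pi_n.$$

This integrand differs from that of $Y_k$ only where $\sigma_k<t<\sigma_j$ for some $k<j<n$. At such a point, $m:=n-k\ge2$ and $1<t<3/2$. The factor with index $j$ is at most $\frac49(\frac32-t)^2$, and each of the other $m-1$ factors is at most $\frac14$. Since $(t-1)(\frac32-t)\le\frac1{16}$, the integrand there is at most $\frac19\,4^{-m}(\frac32-t)$. By (12) and (14),

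$$\int\left(\tfrac32-t\right)_+d\pi_n\le\int\left(t-\tfrac32\right)_+d\pi_n\le Y_n\le\left(\tfrac{27}{19}\right)^{2m}Y_k.$$

These points therefore contribute at most $\frac19(27/38)^4Y_k<Y_k/25$. This proves (15).

*Step 4: a lower barrier for $V_k$.* Put $\theta=\frac32d$ and

$$\Phi(T)=\begin{cases}\dfrac2{5T}+\dfrac{3\theta}{10}+\dfrac{\theta^2T}{10}, & 0<\theta T\le2,\\[2mm] \dfrac{7\theta}{10}, & \theta T\ge2.\end{cases}$$

This function is continuously differentiable and nonincreasing, and $\Phi\ge\frac{21}{20}d$. It satisfies

$$-\frac{\Phi'(T)}{\Phi(T)}\ge\frac4{7T}+\Phi(T)-\theta. \tag{16}$$

For $\theta T\ge2$, the right side of (16) is negative. For $x=\theta T\le2$, put $\phi(x)=T\Phi(T)=(4+3x+x^2)/10$. Then (16) is equivalent to $\phi(\frac37+x-\phi)-x\phi'\ge0$. With $w=x-1\in[-1,1]$,

$$700\left[\phi\left(\tfrac37+x-\phi\right)-x\phi'\right]=2+10w+23w^2-7w^4\ge2+10w+16w^2>0.$$

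We prove by downward induction that

$$V_k\ge\Phi(T_k),\qquad k=n-1,\ldots,0. \tag{17}$$

First let $k=n-1$, and write $\sigma=\sigma_{n-1}$ and $\eta=\eta_{n-1}$. Here $T_{n-1}=2/\eta\le4/3$, so $\theta T_{n-1}\le2$ and

$$\Phi(T_{n-1})\le\tfrac15\eta+\tfrac34d.$$

If $\sigma\ge6/5$, then $\eta\le9/5$, and (15) gives $V_{n-1}\ge\frac{11}{25}+d>\Phi(T_{n-1})$.

If $\sigma<6/5$, then $\eta>9/5$, and (14) gives $Y_{n-1}\ge\frac9{16}Y_n$. By (15), $V_n\ge\frac54+d$. By the Cauchy–Schwarz inequality, $(a+\sigma)^2\le(a+1.2)^2\le2.2\,(2.2-d)$. Therefore

$$V_{n-1}\ge\frac{9\eta^2}{16}\cdot\frac{1.25+d}{2.2\,(2.2-d)}\ge\frac{5\eta}9\cdot\frac{1+0.8\,d}{2.2-d}\ge\frac{5\eta}9\,(0.36+0.75\,d)\ge\Phi(T_{n-1}).$$

The third inequality is equivalent to $0.208-0.49\,d+0.75\,d^2\ge0$, and this quadratic has negative discriminant.

Next let $k\le n-2$. Suppose that (17) holds for $k+1$ but that $V_k<\Phi(T_k)$. Put $s=\max(1,\sigma_k)$. Then $s^2-a^2\le\Phi(T_k)$, by (15) if $\sigma_k>1$ and by $\Phi\ge d$ otherwise. Since $2s\le s^2+1$ and $2-a-a^2\ge\theta$,

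$$2\sigma_k+a-3\le(s^2-a^2)-(2-a-a^2)\le\Phi(T_k)-\theta.$$

Using $\log v\le v-1$ and the monotonicity of $\Phi$, we obtain

$$\log\frac{\beta_k}{\beta_{k+1}}=2\log\frac{a+\sigma_k}{\eta_k}\le\frac2{\eta_k}(2\sigma_k+a-3)\le\int_{T_{k+1}}^{T_k}(\Phi(T)-\theta)\,dT.$$

Together with (14) and (16), this gives

$$\log V_k\ge\log\Phi(T_{k+1})-\int_{T_{k+1}}^{T_k}\left(\frac4{7T}+\Phi(T)-\theta\right)dT\ge\log\Phi(T_k),$$

contrary to the assumption. Thus (17) holds. In particular $V_0\ge\frac{21}{20}d$, which contradicts (13). This proves that $R_k<3$ for all $k$.

*Step 5: the semidefinite case.* Let $M$ be positive semidefinite, and suppose that $K$ is the first index with $R_K\ge7/3$. After discarding some initial vectors, we may assume that $R_0\le1$ and $R_k>1$ for $1\le k\le K$. In particular $\sigma_0\le1$.

Let $\mu_k$ be the spectral measure of $y_k$. We now put $\pi_k=(t+1)\mu_k$ and $z=\frac73-t$. For $1\le k\le K$, inequality (8) with $s=R_k$ shows that the mean of $t$ with respect to $\pi_k$ is at least $R_k$. Lemma 2(b) gives $\pi_K\in\mathcal L$. Since $\sigma_k\le R_k<7/3$ for $1\le k<K$, repeated use of Lemma 2(c) gives $\pi_1\in\mathcal L$.

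For $t\ge0$ we have $g_{28/33}(z)=t^2-(49/33)^2$. Hence

$$\int(\kappa t^2-1)\,d\pi_1\ge0,\qquad \kappa=(33/49)^2<2\sqrt3-3.$$

We claim that $(t-1)(t-\sigma_0)^2\ge\kappa t^2-1$ for $t\ge0$, with strict inequality for $t>0$. The left side is at least $(t-1)^3$ when $t\ge1$, and at least $\min\{(t-1)^3,(t-1)t^2\}$ when $t\le1$. The claim follows from

$$(t-1)^3+1=t(t^2-3t+3)\ge(2\sqrt3-3)t^2,\qquad (t-1)t^2\ge-\tfrac4{27}>\kappa-1.$$

As $\pi_1$ is not concentrated at $t=0$, we conclude that $\int(t^2-1)(t-\sigma_0)^2\,d\mu_1>0$. This says that $R_0>1$, a contradiction. □

The restriction on the shifts cannot be relaxed to $\sigma_k\le(1+\epsilon)\|My_k\|$ for any $\epsilon>0$. To see this, take $M=\operatorname{diag}(1,c,\ldots,c^m)$ with $c=1+\epsilon/2$, and start near the first coordinate vector with all components nonzero. Choosing $\sigma_k$ close enough to $c^{k+1}$ brings $\|My_m\|$ arbitrarily close to $c^m$.

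### 2.3 The bound for Newton's method

**Theorem 2** *Let $A$ be real symmetric and let $\gamma\ne0$. Every Newton sequence satisfies, for $k\ge1$,*

$$\frac1{\|x_k\|}\le\|My_k\|<3\,\|My_1\|\le3\left(\frac1{\|x_0\|^2}+\frac1{\|x_1\|^2}\right)^{1/2}. \tag{18}$$

*In particular, $|\gamma+\ell_k|<3\,\|(A+\gamma I)y_1\|$. If $M$ is positive semidefinite, then 3 may be replaced by $7/3$ throughout.*

*Proof* The outer inequalities are in (3), which also gives $R_1\ge\sigma_1>0$. We apply Theorem 1 with $r=R_1$ to $y_1,y_2,\ldots$ for as long as the first alternative of Lemma 1 holds. If the second alternative occurs at a step $k\ge1$, then $R_j=\sigma_k\le R_k$ for all $j>k$. □

The change of variables $x\mapsto B^{1/2}x$ carries (18) over to the iteration for $Ax=\lambda Bx$ in [7, Sect. 3.1], where $B$ is positive definite. The norms of the iterates become $B$-norms.

**Corollary 1** *Theorems 1 and 2 hold for self-adjoint operators on a real Hilbert space, bounded or not, provided that the iterates lie in the domain of the operator and each linear system has exactly one solution there.*

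*Proof* The proof of Lemma 1 is unchanged. Fix $K$. The numbers $R_0,\ldots,R_K$ in Theorem 1 are determined by the integrals of the functions

$$\prod_{j<k}(t-\sigma_j)^{-2},\qquad t^2\prod_{j<k}(t-\sigma_j)^{-2},\qquad k\le K,$$

with respect to the spectral measure of $y_0$. This measure is carried by $\Omega=\operatorname{spec}(M)\setminus\{\sigma_0,\ldots,\sigma_{K-1}\}$.

Richter's theorem [11] (see also [4]) states that, given finitely many integrable functions on a measure space, some nonnegative measure supported on finitely many points of the space gives them the same integrals. Applied on $\Omega$, it produces a diagonal matrix and a starting vector for which the same shifts give the same $R_0,\ldots,R_K$. The matrix is positive semidefinite if $M$ is. Theorem 1 applies to this matrix, and Theorem 2 follows as before. □

Thus Newton's method cannot collapse to the origin even when $\|M\|=\infty$.

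### 2.4 Negative $\gamma$: global convergence and sharpness

Let $\lambda_1<\lambda_2$ be the two smallest distinct eigenvalues of $A$. Theorem 3 of [7] gives global convergence for certain negative $\gamma$, under a sign condition on the spectrum and with $\|x_k\|$ replaced by $\min(1,\|x_k\|)$ in (2). For the unmodified iteration there is a threshold inside the first gap.

**Theorem 3** *Let $\gamma<0$ and $\lambda_1<-\gamma<\lambda_2$.*

1. *Suppose that $-\gamma<(\lambda_1+3\lambda_2)/4$. Then every infinite Newton sequence whose starting vector is not orthogonal to the eigenspace of $\lambda_1$ converges to an eigenvector for $\lambda_1$ of norm $\gamma/(\gamma+\lambda_1)$.*
2. *Suppose that $-\gamma>(\lambda_1+3\lambda_2)/4$. Then a nonempty open set of starting vectors gives infinite Newton sequences that do not converge.*

*Proof* The only positive eigenvalue of $M$ is $b=1+\lambda_1/\gamma$. All others are at most $-a$, where $-a=1+\lambda_2/\gamma<0$. The two cases are $b<3a$ and $b>3a$.

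*Part 1.* If $y_0$ is an eigenvector for $b$, or if the second alternative of Lemma 1 ever occurs, the sequence reaches a limit of the stated form in finitely many steps. Otherwise we write

$$y_k=c_kq+s_kv_k,\qquad c_ks_k\neq0,$$

where $q$ is a fixed unit eigenvector for $b$ and $v_k$ is a unit vector in the negative subspace. Let $-a'$ be the largest negative eigenvalue present in $y_0$, so that $a'\ge a>b/3$. For any $\alpha\in(0,a']$, the ratio $\rho_k=|s_k/c_k|$ satisfies

$$\rho_{k+1}\le\kappa_k\rho_k,\qquad \kappa_k=\frac{|b-\sigma_k|}{\alpha+\sigma_k}.$$

The shifts are bounded by (3). If $a'>b$, the choice $\alpha=a'$ gives $\sup_k\kappa_k<1$, so $\rho_k\to0$.

If $a'\le b$, we choose $b/3<\alpha\le\min(a',b/2)$. Then $\kappa_k\le b/\alpha$ for all $k$. Inverse iteration with bounded positive shifts gives $\|Mv_k\|\to a'$, and hence $\limsup\sigma_k\le b$. Let $k$ be large.

If $\kappa_k<2\alpha/(3b)$, then $\kappa_k\kappa_{k+1}\le2/3$. Otherwise $\sigma_k<b$, and $\kappa=\kappa_k$ lies in $[2\alpha/(3b),\,b/\alpha]$. On this interval $\alpha(1+\kappa^2)\le2b\kappa$. With $w=(M-\sigma_kI)^{-1}y_k$, formula (3) gives

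$$\sigma_{k+1}=\frac{|\langle My_k,w\rangle|}{\|w\|}\ge\frac{bc_k^2+\alpha\kappa s_k^2}{(c_k^2+\kappa^2s_k^2)^{1/2}}\ge\alpha.$$

The last inequality holds because

$$(bc_k^2+\alpha\kappa s_k^2)^2-\alpha^2(c_k^2+\kappa^2s_k^2)=(b^2-\alpha^2)c_k^4+\alpha\left(2b\kappa-\alpha(1+\kappa^2)\right)c_k^2s_k^2\ge0.$$

It follows that $\kappa_{k+1}\le\kappa_*:=(b-\alpha)/(2\alpha)<1$. In both cases

$$\rho_{k+2}\le\max\left(\tfrac23,\kappa_*\right)\max(\rho_k,\rho_{k+1}),$$

so again $\rho_k\to0$.

Finally, (3) gives $0<\sigma_{k+1}=bc_kc_{k+1}+o(1)$, and $|c_k|\to1$. Hence $c_k$ eventually has constant sign, and $x_k\to\pm q/b$.

*Part 2.* Let $S$ be the sphere of radius $1/a$ in the eigenspace of $-a$. The matrix in (2) is nonsingular on $S$, and hence near $S$. Let $\varphi_k$ be the angle between $y_k$ and this eigenspace.

Since $b>3a$, the eigenvalue of $M$ nearest to the shift $a$ is $-a$, and it is the only nearest one. For $\sigma_k$ close to $a$, we therefore have $\tan\varphi_{k+1}\le c\tan\varphi_k$ with a fixed $c<1$. The components of $y_k$ and $y_{k+1}$ in the eigenspace are parallel, so (3) gives

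$$\sigma_{k+1}=a+O(\varphi_k^2),\qquad \langle y_k,y_{k+1}\rangle=-1+O(\varphi_k^2).$$

A sequence that starts close enough to $S$ thus stays close to $S$, and $\|x_{k+1}-x_k\|\to2/a$. □

**Corollary 2** *The constant 3 in Theorem 1 and in (18) is best possible, already for $N=2$.*

*Proof* Let $1<b<3$, $\gamma=-1$ and $A=\operatorname{diag}(1-b,2)$, so that $M=\operatorname{diag}(b,-1)$. When $\sigma_k$ is not an eigenvalue, the matrix in (2) has determinant

$$\det(M-\sigma_kI)\,\langle y_k,M(M-\sigma_kI)^{-1}y_k\rangle. \tag{19}$$

This is nonzero for $0<\sigma_k<b$, since $M(M-\sigma_kI)^{-1}$ is then positive definite.

Take $\sigma_0=\epsilon$ and $y_0=(\epsilon,\sqrt{1-\epsilon^2})^T$ with $0<\epsilon<1$. Both components of $y_k$ remain nonzero, and $\sigma_{k+1}\le R_k<b$. Hence the Newton sequence is infinite, and $\sigma_k\to b$ by Theorem 3. On the other hand, $R_1$ and $(\sigma_0^2+\sigma_1^2)^{1/2}$ both tend to 1 as $\epsilon\to0$. Letting $b\to3$ completes the proof. □

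## 3 Examples

In this section $\gamma>\max(0,-\lambda_1)$, so that $M$ is positive definite. This is the principal setting of [7].

### 3.1 Eigenvalues reached from a long initial vector

If $x_0$ is long, the first Newton step is close to a step of inverse iteration with shift zero. Theorem 2 says that the estimates never rise far above the level reached by that step.

**Corollary 3** *Let $\gamma>\max(0,-\lambda_1)$ and $\|x_0\|>\gamma/(\gamma+\lambda_1)$. Every Newton sequence starting at $x_0$ satisfies*

$$\gamma+\ell_k<\frac{7}{3\,\|(A+\gamma I)^{-1}y_0\|},\qquad k\ge1.$$

*If $N\ge2$, $0<\delta<1$ and $y_0$ is uniformly distributed on the unit sphere, then with probability at least $1-\delta$,*

$$\gamma+\ell_k<\frac{7\sqrt N}{3\delta}\,(\gamma+\lambda_1)\qquad\text{for all }k\ge1\text{ for which }x_k\text{ is defined}.$$

*Proof* The shift $\sigma_0$ lies below the spectrum of $M$. Hence $f(t)=t^2/(t-\sigma_0)^2$ and $t^{-2}$ are both decreasing on the spectrum. With $\mu$ the spectral measure of $y_0$, Chebyshev's integral inequality gives

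$$R_1^2=\frac{\int f\,d\mu}{\int t^{-2}f\,d\mu}\le\frac1{\int t^{-2}\,d\mu}=\frac1{\|M^{-1}y_0\|^2}.$$

The first assertion now follows from Theorem 2.

For a unit eigenvector $q$ of $\lambda_1$ we have $\|(A+\gamma I)^{-1}y_0\|\ge|\langle q,y_0\rangle|/(\gamma+\lambda_1)$. The second assertion follows from the standard bound $\mathbb P(|\langle q,y_0\rangle|<\delta/\sqrt N)\le\delta$. □

For example, let $A$ be the finite difference Dirichlet Laplacian on $N$ equally spaced interior points of $(0,1)$. Its eigenvalues satisfy $\lambda_1\le\pi^2$ and

$$\lambda_j=4(N+1)^2\sin^2\frac{j\pi}{2(N+1)}\ge4j^2.$$

Take $\gamma=1$ and a starting vector with $\|x_0\|>1$ and uniformly random direction. With probability at least $1-\delta$, the method can converge to $\lambda_j$ only if

$$j<3\,\delta^{-1/2}N^{1/4}.$$

By contrast, the Rayleigh quotient of the same starting vector has expectation $2(N+1)^2$, which is the middle of the spectrum.

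### 3.2 Climbing in the definite case

The estimates can rise even when $M$ is positive definite. Let $\gamma=1$ and $M=\operatorname{diag}(1,\epsilon)$ with $0<\epsilon<1$. Choose $y_0$ parallel to $My_*$, where $y_*=(5/8,\sqrt{39}/8)^T$. As $\|x_0\|\to\infty$, we have $y_1\to y_*$ and $\sigma_1\to\|My_*\|$.

Now let $\epsilon\to0$. Write $s_k$ for the modulus of the first component of $y_k$, and put $\rho_k=s_k/\sqrt{1-s_k^2}$. By Lemma 1, the limiting recursion is

$$\rho_{k+1}=\frac{\sigma_k}{1-\sigma_k}\,\rho_k,\qquad \sigma_{k+1}=s_ks_{k+1},\qquad s_1=\sigma_1=\frac58.$$

The determinant (19) tends to $-\sigma_ks_k^2\ne0$, so any fixed number of steps is defined for small $\epsilon$ and large $\|x_0\|$, and approximates this recursion.

We find $s_2^2=625/976$ and $\sigma_2^2=15625/62464>1/4$. By induction, $s_k$ increases and $\sigma_k\ge\sigma_2>1/2$ for all $k\ge2$. Hence $\rho_k\to\infty$ and $\sigma_k\to1$. The best constant in (18) for positive definite $M$ therefore lies between $8/5$ and $7/3$.

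## 4 Conclusion

The reciprocal norms of the first two iterates bound the reciprocal norms of all later iterates of (2). The optimal factor is 3, uniformly over all symmetric matrices and self-adjoint operators for which the iteration is defined. The same factor is optimal for inverse iteration with arbitrary shifts in $[0,\|My_k\|]$. In the definite case the bound gives a rigorous form to the preference for small eigenvalues observed in [7].

The bound does not by itself imply convergence, and we have proved convergence only in the range of Theorem 3. We have not determined the optimal constant for positive definite $M$, which lies in $[8/5,7/3]$.
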